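\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\nm}[1]{\langle #1\rangle}

\begin{document}
\title{Existence of Viterbi processes\\ for every transition matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infinite Viterbi alignments of a hidden Markov model are built from barriers,
blocks of observations that pin the alignment to a given state. The barrier
theorem of Lember and Koloydenko, and its refinement by Lember and Sova, require
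each emission density to dominate the others somewhere, with weights dictated by
the transition matrix. We replace this requirement by a weaker one that involves
the emission densities alone: a weighted maximum of some of the densities must
not coincide with a weighted maximum of the remaining ones. Barriers and the
Viterbi process then exist for every irreducible transition matrix that meets a
necessary condition on zero patterns. This covers all distinct Gaussian, Gaussian
mixture and Poisson emissions, with any number of states. The new condition is
the best possible: whenever it fails, there is a model with the same emissions
and positive transitions that almost surely has no infinite Viterbi alignment.
We also find the exact condition for strong barriers.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{C}{onsider} a hidden Markov model (HMM) $(X_t,Y_t)_{t\ge1}$. The
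hidden chain $Y$ takes values in $S=\{1,\ldots,K\}$, $K\ge2$, and has an
irreducible transition matrix $\PP=(p_{ij})$ and an arbitrary initial
distribution $\pi$. Given $Y$, the observations $X_t$ are independent, and $X_t$
has the emission distribution $P_{Y_t}$. The distributions $P_i$ have densities
$f_i$ with respect to a $\sigma$-finite measure $\lambda$ on a measurable space
$\X$. We delete from $\X$ the points where all the densities vanish. We may also
take $\lambda$ to be a probability measure, since multiplying all the $f_i$ by
one positive function affects nothing below.

A \emph{Viterbi alignment} of $x_{1:n}=(x_1,\ldots,x_n)$ is a maximizer
$y_{1:n}\in S^n$ of the likelihood
\[
\Lambda(y_{1:n};x_{1:n})=\pi_{y_1}f_{y_1}(x_1)\prod_{t=2}^n p_{y_{t-1}y_t}f_{y_t}(x_t).
\]
Following \cite{LS}, we call $v_{1:\infty}$ an \emph{infinite Viterbi alignment}
of $x_{1:\infty}$ if, for each $t$ and all large $n$, some Viterbi alignment of
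$x_{1:n}$ begins with $v_{1:t}$. A process that is almost surely an infinite
Viterbi alignment of $X$ is a \emph{Viterbi process}. The asymptotic theory of
Viterbi training and segmentation rests on its existence \cite{AVT}. Existence
is not automatic, because late observations can alter even the first state of
the alignment.

In applications the emission family is usually chosen by the modeler, whereas
$\PP$ is estimated. It is therefore natural to ask which emission distributions
guarantee a Viterbi process whatever $\PP$ may be. This paper answers that
question.

\subsection{Earlier work and the present contribution}
Infinite alignments were first obtained, for special models, by Caliebe and
R\"osler \cite{CR} and Caliebe \cite{C}. The general theorem is due to Lember and
Koloydenko \cite[Lemma~3.1]{LK}; see also \cite{AVT}. For a stationary aperiodic
chain, it produces a product set of barriers of positive probability under two
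assumptions. The first is that, with $p_l^*=\max_j p_{jl}$,
\begin{equation}\label{eq:dom}
P_l\Bigl(\bigl\{x: p_l^*f_l(x)>\max_{i\ne l}p_i^*f_i(x)\bigr\}\Bigr)>0
\quad\forall l\in S.
\end{equation}
The second is a cluster condition on the supports, recalled in
\S\ref{sec:main}. Lember and Sova \cite{LS,LS2} extended the theory to pairwise
Markov models, with sufficient conditions stated in terms of the transition
kernel. Their theorem for HMMs \cite[\S4.1]{LS} drops stationarity, relaxes the
cluster condition and yields strong barriers, but it keeps \eqref{eq:dom}. For
two states, \eqref{eq:dom} can be replaced by $P_1\ne P_2$ \cite{K2}.

Condition \eqref{eq:dom} excludes ordinary models. If the ratios $f_i/f_j$ are
bounded, it fails as soon as one $p_l^*$ is small enough. For normal emissions
with unit variance and means $-1,0,1$ we have $f_1f_3=f_2^2/e$, so it fails
whenever $(p_2^*)^2\le p_1^*p_3^*/e$.

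We replace \eqref{eq:dom} by a condition in which $\PP$ does not appear
(Theorem~\ref{thm:main}), and show that no weaker condition on the emissions
will do (Theorem~\ref{thm:converse}). We do the same for strong barriers. The
cluster condition is replaced by one that is necessary
(Proposition~\ref{prop:R}). Theorem~\ref{thm:main} contains the existence
statements for HMMs in \cite{LK,LS,K2}.

Our tools come from max-plus algebra. The conditions on the emissions are
variants of tropical independence and of independence in the sense of Gondran
and Minoux \cite{GM,AGG}. The role of rank-one products, and of rank-one limits
of products, was identified by Mairesse \cite{Ma}, and Merlet \cite{Me1} showed
that such products exist for generic matrices. The use of idempotents and common
fixed points in projectively bounded semigroups is close to Merlet \cite{Me2};
common eigenvectors of tropical matrix groups are also obtained in \cite{IJK}.
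Two steps are new. We show that the absence of a rank-one limit forces a relation
among the emission densities alone. We then pass from a rank-one limit to exact
barriers of positive probability, even when ties persist.

\subsection{Plan of the paper}
Nodes, ties and barriers are treated in \S\ref{sec:construction}. The results and
two counterexamples are in \S\ref{sec:existence}, the proofs are in
\S\ref{sec:proofs}, and \S\ref{sec:end} concludes.

\section{Construction}\label{sec:construction}
\subsection{Scores and nodes}
All products of nonnegative matrices and vectors are taken in the max-times
sense, $(HH')_{ij}=\max_k H_{ik}H'_{kj}$. The \emph{support} of a matrix or
vector is the set of positions of its positive entries. Elements of $\X$ are
\emph{letters}, and finite sequences of letters are \emph{words}. Put
\begin{gather*}
F(x)=\operatorname{diag}(f_1(x),\ldots,f_K(x)),\qquad W(x)=F(x)\PP,\\
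W(x_{1:n})=W(x_1)\cdots W(x_n).
\end{gather*}
A \emph{path over} $x_{1:n}$ is a sequence $y\in S^{n+1}$, and its weight is
\[
\omega(y)=\prod_{t=1}^n f_{y_t}(x_t)\,p_{y_ty_{t+1}}.
\]
Thus $W(x_{1:n})_{ij}$ is the largest weight of a path from $i$ to $j$. A path is
\emph{optimal} if $\omega(y)=W(x_{1:n})_{y_1y_{n+1}}>0$. Every segment of an
optimal path is optimal.

Given a row vector $\gamma\ge0$, the \emph{entry vector}, define the scores
\[
\gamma_1=\gamma,\quad \gamma_{t+1}=\gamma_tW(x_t),\quad
\delta_t(i)=\gamma_t(i)f_i(x_t).
\]
For $\gamma=\pi$ the $\delta_t$ are the scores of the Viterbi algorithm. Let
$p^{(r)}_{ij}(u)=(\PP\,W(x_{u+1:u+r}))_{ij}$. As in \cite{LK}, $x_u$ is an
\emph{$l$-node of order $r$} if, with $\gamma=\pi$,
\begin{equation}\label{eq:node}
\delta_u(l)p^{(r)}_{lj}(u)\ge\delta_u(i)p^{(r)}_{ij}(u)\quad\forall i,j\in S.
\end{equation}
Then for every $n>u+r$ some Viterbi alignment of $x_{1:n}$ is in state $l$ at
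time $u$. As in \cite{LS}, the node is \emph{strong} if \eqref{eq:node} is strict
whenever $i\ne l$ and the left side is positive.

\subsection{Ties and survivors}
Fix an entry vector and a word $x_{1:n}$. The step from $i$ at time $t$ to $j$
at time $t+1$ is \emph{tight} if
\[
\delta_t(i)p_{ij}=\gamma_{t+1}(j)>0.
\]
It is a \emph{pointer} if $i$ is the smallest state with this property. Both
notions depend only on $x_{1:t}$ and on $\gamma$ up to a positive factor.

A path is called tight if all its steps are. This is equivalent to
$\gamma(y_1)\omega(y)=\gamma_{n+1}(y_{n+1})>0$, so tight paths are optimal. If
$\gamma_{n+1}(j)>0$, exactly one path of pointers ends in $j$. It is the
\emph{survivor} of $j$, and it is the smallest tight path ending in $j$ in the
reverse lexicographic order.

We write $v(x_{1:n})$ for the usual output of the Viterbi algorithm: take
$\gamma=\pi$, choose the smallest maximizer of $\delta_n$, and follow the
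pointers backwards.

\subsection{Barriers}
In \cite{LK}, a word of length $M$ is a (strong) \emph{$l$-barrier of order $r$}
if its $(M-r)$th letter is a (strong) $l$-node of order $r$ whatever observations
precede the word. We shall obtain somewhat more.

\begin{definition}\label{def:barrier}
A word $x_{1:M}$ is a \emph{uniform $l$-barrier of order $r$}, $0\le r<M$, if for
every entry vector every survivor $y$ over $x_{1:M}$ has $y_{M-r}=l$. It is a
\emph{strong} uniform barrier if every optimal path has $y_{M-r}=l$.
\end{definition}

Earlier observations act on a word only through its entry vector. Hence a
(strong) uniform barrier is a (strong) barrier, for every $\pi$. Moreover, the
single alignment $v(x_{1:n})$, if it has positive likelihood, passes through the
nodes of all uniform barriers in $x_{1:n-1}$, even overlapping ones. The
separation of barriers in \cite[Lemma~3.2]{LK} is therefore not needed here.

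\section{Existence}\label{sec:existence}
\subsection{Conditions and main results}\label{sec:main}
We use two conditions on the emission densities.

\smallskip\noindent
\textbf{(GM)} For every $c\in(0,\infty)^K$ and every partition of $S$ into
nonempty sets $I$ and $J$,
\[
\lambda\Bigl\{x:\max_{i\in I}c_if_i(x)\ne\max_{j\in J}c_jf_j(x)\Bigr\}>0.
\]
\textbf{(T)} For every $c\in(0,\infty)^K$, the set of $x$ at which
$\max_i c_if_i(x)$ is attained by exactly one state has positive measure.

\smallskip
Clearly (T) implies (GM). The letters stand for Gondran--Minoux and tropical
independence. Those notions also test vectors $c$ with some zero entries, so our
conditions ask for less. The third condition concerns only the positions of
zeros.

\smallskip\noindent
\textbf{(R)} For some $n\ge1$ there is a set of words $x_{1:n}$ of positive
$\lambda^n$-measure for which the support of $W(x_{1:n})$ is a nonempty rectangle
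$A\times A'\subset S\times S$.

\smallskip
This is Kaijser's subrectangularity condition \cite{Ka}; see also condition B1
in \cite{LS}. The cluster conditions of \cite{LK,LS} provide a set $C\subset S$
such that $\{i:f_i(x)>0\}=C$ for a set of $x$ of positive measure, and such that
the $m$th power of $(p_{ij})_{i,j\in C}$ is positive for some $m$. A word of
$m+1$ such letters has a matrix with support
$C\times\{j:\max_{i\in C}p_{ij}>0\}$, so (R) holds. In particular, (R) holds for
every irreducible aperiodic $\PP$ if the densities are simultaneously positive
on a set of positive measure. It also holds, with $n=1$, for all emissions if
$\PP$ is positive, that is, has only positive entries.

\begin{theorem}\label{thm:main}
Assume (GM) and (R). Then there are integers $M>r\ge0$, a state $l$, a set
$B=B_1\times\cdots\times B_M\subset\X^M$ and a sequence $q_{1:M}\in S^M$ with
$q_{M-r}=l$, such that every word in $B$ is a uniform $l$-barrier of order $r$
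and
\begin{equation}\label{eq:positive}
\Prob(X_{1:M}\in B,\ Y_{1:M}=q_{1:M}\mid Y_1=q_1)>0.
\end{equation}
If (T) holds, the barriers can be chosen strong.
\end{theorem}

For a stationary chain $\pi_{q_1}>0$, so the conditioning in
\eqref{eq:positive} can be dropped.

\begin{corollary}\label{cor:process}
Assume (GM) and (R). For every $\pi$, the alignments $v(X_{1:n})$ converge almost
surely, coordinate by coordinate, to a Viterbi process $V$. There are
$C_0<\infty$ and $\rho<1$, not depending on $\pi$, such that for all $t,s\ge1$
\[
\Prob\bigl(v(X_{1:n})_{1:t}\ne V_{1:t}\text{ for some }n\ge t+s\bigr)\le C_0\rho^s.
\]
\end{corollary}

None of the three conditions can be weakened, in the following sense.

\begin{theorem}\label{thm:converse}
Let the emission distributions be given.
\begin{enumerate}
\item[(i)] If (GM) fails, there are a positive $\PP$ and a positive $\pi$ for
which, almost surely, $X$ has no infinite Viterbi alignment and no node. If
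$P_1,\ldots,P_K$ are pairwise distinct, $\pi$ can be taken stationary.
\item[(ii)] If (T) fails, there is a stationary chain with positive $\PP$ for
which, almost surely, $X$ has no strong node.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:R}
If $\pi$ is positive and $X$ contains a node with positive probability, then (R)
holds.
\end{proposition}

Thus \emph{a Viterbi process exists for every positive $\PP$ and every $\pi$ if
and only if (GM) holds}, and \emph{strong barriers occur for every positive $\PP$
if and only if (T) holds}. A stationary HMM satisfying (GM) has barriers with
positive probability if and only if it satisfies (R).

Condition (T) is easy to verify. Criteria (a) and (d) below are familiar
certificates of tropical independence; compare \cite{AGG}.

\begin{proposition}\label{prop:criteria}
Each of the following implies (T).
\begin{enumerate}
\item[(a)] For some weights $w_1,\ldots,w_K>0$, every state $l$ is the only
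maximizer of $w_if_i(x)$ on a set of positive measure.
\item[(b)] There is a set $\X'$ of positive measure such that
$\lambda\{x\in\X':f_i(x)=af_j(x)>0\}=0$ for all $i\ne j$ and $a>0$.
\item[(c)] $f_i(x)=h(x)\exp(\vartheta_i\phi(x)-\psi_i)$ with distinct real
$\vartheta_i$, and $\phi$ is not almost everywhere confined to $K-1$ values.
\item[(d)] There are letters $x_1,\ldots,x_K$ of positive mass such that exactly
one permutation $\sigma$ of $S$ maximizes $\prod_if_{\sigma(i)}(x_i)$.
\item[(e)] $K=2$ and $P_1\ne P_2$.
\end{enumerate}
\end{proposition}

Condition \eqref{eq:dom} is the case $w_l=p_l^*$ of (a). So the weights in
\eqref{eq:dom} may be replaced by any positive numbers at all.

Criterion (b) covers all pairwise distinct densities that are positive and real
analytic on a connected open subset of $\mathbb{R}^D$ and vanish outside it.
Indeed, if $f_i=af_j$ on a set of positive measure, then $f_i=af_j$ everywhere
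and $a=1$. Hence HMMs with distinct Gaussian, Gaussian mixture, Student, gamma or
beta emissions have strong barriers for \emph{every} irreducible aperiodic $\PP$.
By (c), the same holds for Poisson emissions with distinct positive means. On a
finite alphabet with at least $K$ letters, (d) holds for all emission matrices
outside finitely many algebraic hypersurfaces, which do not depend on $\PP$.

Finally, (e) recovers the existence of strong barriers in \cite{K2}. For an
aperiodic two-state chain, (R) is automatic: either the two supports overlap, or
$W(x)$ has only one nonzero row for almost every $x$.

\subsection{Counterexamples}
The first example shows that the two-state theorem does not extend to three
states.

\begin{example}
Let $f_1,f_2$ be the normal densities with unit variance and means $-1,1$, and
let $f_3$ be proportional to $\max(f_1,f_2)$. These densities are positive,
continuous and linearly independent, but (GM) fails with $I=\{1,2\}$. By
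Theorem~\ref{thm:converse}, some stationary HMM with these emissions and positive
transitions has no Viterbi process.
\end{example}

The second shows that (GM) is strictly weaker than (T).

\begin{example}
Let $\X=S=\{1,2,3\}$, with $P_i\{x\}=a$ for $x\ne i$ and $P_i\{i\}=b$, where
$0<b<a$. Equal weights give a tie at every letter, so (T) fails. If (GM) failed,
then by symmetry we could assume $c_3f_3=\max(c_1f_1,c_2f_2)$. The letter $3$
gives $c_3b=a\max(c_1,c_2)$, and the letter $1$ gives $c_3a\le a\max(c_1,c_2)$,
which is impossible. So these emissions have barriers for every irreducible
aperiodic $\PP$, although for some positive $\PP$ there are no strong nodes.
\end{example}

\section{Proofs of the main results}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:main}}
The proof has nine parts. Parts 1--5 show that a matrix of rank one can be
approximated by matrices of words. Part 6 uses this to confine optimal paths at
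one instant, which settles the case (T). Parts 7--9 deal with the ties that may
remain under (GM).

\subsubsection{Regular letters and boxes}
Call $a>0$ an \emph{atom} of $f_i/f_j$ if $\lambda\{f_i=af_j>0\}>0$. The
\emph{type} of a letter $x$ records the set $S(x)=\{i:f_i(x)>0\}$ and, for each
pair $i,j\in S(x)$, whether $f_i(x)/f_j(x)$ is an atom of $f_i/f_j$ and, if so,
which one. There are countably many types.

Let $N_\epsilon(x)$ be the set of letters $x'$ of the same type as $x$ with
$|\log f_i(x')-\log f_i(x)|<\epsilon$ for all $i\in S(x)$. Call $x$
\emph{regular} if $\lambda(N_\epsilon(x))>0$ for all $\epsilon>0$. Within one
type, $x$ is irregular only if $(\log f_i(x))_{i\in S(x)}$ lies outside the
topological support of the image of $\lambda$ restricted to that type. Hence
almost every letter is regular.

A word is regular if its letters are. A \emph{box} is a product of sets
$N_{\epsilon_t}(x_t)$ with regular $x_t$; it has positive measure. Each $f_i$ is
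positive at some regular letter. By irreducibility, any states $i,j$ are
therefore \emph{joined} by a nonempty regular word $\bu$, meaning
$W(\bu)_{ij}>0$.

Write $H\approx_\epsilon H'$ if $e^{-\epsilon}aH'\le H\le e^\epsilon aH'$
entrywise for some $a>0$. Call $H$ \emph{attainable} if for every $\epsilon>0$
there is a box all of whose words $\bw$ satisfy $W(\bw)\approx_\epsilon H$. The
matrix of a regular word is attainable. So are positive multiples and products of
attainable matrices, and so is a limit of attainable matrices that have the same
support as the limit.

\subsubsection{The state $k$}\label{part:k}
For $c\in[0,\infty)^K$ put
\[
T_c(x)=\bigl\{i: c_if_i(x)=\max_jc_jf_j(x)>0\bigr\}.
\]
A set $I\subset S$ \emph{splits} $T\subset S$ if $T$ meets both $I$ and
$S\setminus I$. The weights that arise below may have zero entries, and the next
lemma allows for this.

\begin{lemma}\label{lem:k}
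Under (GM) there is a state $k$ with the following property. For every $c\ge0$
with $c_k>0$ and every $I\subset S$, there is a regular $x$ such that $T_c(x)$ is
nonempty and not split by $I$. Under (T), $k$ can be chosen so that for every
such $c$ some regular $x$ has $|T_c(x)|=1$.
\end{lemma}
\begin{IEEEproof}
Suppose the first claim fails. Then for each $k$ there are $c^k\ge0$ with
$c^k_k>0$ and a set $I^k$ that splits every nonempty $T_{c^k}(x)$ with $x$
regular. Rescale the vectors $c^k$ so that, for each $i$, the positive numbers
among $c^1_i,\ldots,c^K_i$ are distinct. Let $c_i=\max_kc^k_i>0$, let $k(i)$ be
the unique index attaining this maximum, and let $I=\{i:i\in I^{k(i)}\}$.

For a regular $x$, choose $k$ with $\max_ic^k_if_i(x)=\max_ic_if_i(x)$. This
number is positive. Hence $\emptyset\ne T_{c^k}(x)\subset T_c(x)$, and $k(i)=k$
for all $i\in T_{c^k}(x)$. As $I^k$ splits $T_{c^k}(x)$, the set $I$ splits
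$T_c(x)$. This holds for almost every $x$, contrary to (GM).

If the second claim fails, take for each $k$ a vector $c^k$ with $c^k_k>0$ such
that $T_{c^k}(x)$ is not a singleton for any regular $x$. The same inclusion
gives $|T_c(x)|\ge2$ almost everywhere, contrary to (T).
\end{IEEEproof}

Fix such a $k$. Under (T), fix it as in the second claim; since a singleton is
never split, the first claim then holds for this $k$ too.

\subsubsection{The semigroup $\Sigma$ and the group $\Gamma$}
By (R), some regular word $\bz$ has a matrix $Z=W(\bz)$ whose support is a
nonempty rectangle $A\times A'$. Appending a word that joins a state of $A'$ to a
state of $A$ keeps the support rectangular. We may therefore assume
\begin{equation}\label{eq:meet}
A\cap A'\ne\emptyset.
\end{equation}
Let $\|H\|$ be the largest entry of $H$, and let $\nm{H}=H/\|H\|$ for $H\ne0$.
Let $\kappa$ be the smallest positive entry of $\nm{Z}$. For every $H\ge0$,
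either $ZHZ=0$, or $\nm{ZHZ}$ has support $A\times A'$ and its positive entries
lie in $[\kappa^2,1]$.

Let $\Sigma$ be the closure of the set of matrices $\nm{ZW(\bw)Z}$, where $\bw$
is a regular or empty word and $ZW(\bw)Z\ne0$. It is compact, and its elements
are attainable and have support $A\times A'$. By \eqref{eq:meet}, $\Sigma$ is
nonempty and products of its elements are nonzero. So $\Sigma$ is a semigroup
under the continuous operation $(H,H')\mapsto\nm{HH'}$.

We use a classical theorem \cite{Nu,HM}: \emph{a nonempty compact Hausdorff
semigroup $\Sigma$ with jointly continuous multiplication contains an idempotent
$E$ such that $E\Sigma E$ is a compact topological group with identity $E$.} (Any
idempotent in the minimal ideal will do.) Fix such an $E$ and denote the group by
$\Gamma$. For every regular word $\bw$,
\begin{equation}\label{eq:ingroup}
EW(\bw)E\ne0\ \Longrightarrow\ \nm{EW(\bw)E}\in\Gamma.
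\end{equation}
Indeed, approximating $E$ by the matrices that define $\Sigma$ shows that
$\nm{EW(\bw)E}\in\Sigma$, and this element is unchanged when multiplied by $E$ on
both sides.

Choose a regular word $\bu$ joining a state of $A'$ to $k$, and a regular word
$\bu'$ joining some $j$ with $p_{kj}>0$ to a state of $A$. Put
\[
L=EW(\bu),\qquad L'=\PP\,W(\bu')E.
\]
Then
\begin{gather}
L_{ak}>0\quad(a\in A),\qquad L'_{kj}>0\quad(j\in A'),\label{eq:Lk}\\
LF(x)L'=EW(\bu\,x\,\bu')E.\label{eq:LFL}
\end{gather}

\subsubsection{A common eigenvector}
Let $\mathcal{C}$ be the set of nonnegative column vectors with support $A$. By
\eqref{eq:meet}, every $g\in\Gamma$ maps $\mathcal{C}$ into itself. We claim that
there are $\beta\in\mathcal{C}$ and numbers $\chi(g)>0$ with
\begin{equation}\label{eq:eigen}
g\beta=\chi(g)\beta\quad\forall g\in\Gamma.
\end{equation}
Statements of this kind appear in \cite{Me2,IJK}; here is a short proof. With
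$dh$ the Haar probability measure of $\Gamma$, put
\[
\ell(\zeta)=\exp\!\int\!\log\|h\zeta\|\,dh,\quad
\chi(g)=\exp\!\int\!\log\|hg\|\,dh
\]
for $\zeta\in\mathcal{C}$. Then $\ell$ is positively homogeneous and
$\chi\ge\kappa^4$. Since $hg=\|hg\|\nm{hg}$, invariance of $dh$ gives
$\ell(g\zeta)=\chi(g)\ell(\zeta)$. Fix $\zeta\in\mathcal{C}$. The entrywise
supremum
\[
\beta=\sup_{h\in\Gamma}\frac{h\zeta}{\ell(h\zeta)}
\]
is finite and lies in $\mathcal{C}$. Max-times multiplication commutes with
suprema, and $h\mapsto\nm{gh}$ is a bijection of $\Gamma$. Therefore
\[
g\beta=\chi(g)\sup_{h\in\Gamma}\frac{gh\zeta}{\ell(gh\zeta)}=\chi(g)\beta.
\]

\subsubsection{$E$ has rank one}
Write $\propto$ for equality up to a positive factor. We show that
$E\zeta\propto\beta$ for all $\zeta\in\mathcal{C}$.

Suppose that this fails for some $\zeta$. Consider the vectors
$E((1-s)\beta+s\zeta)$, $0\le s\le1$, formed with ordinary convex combinations.
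There is a largest $s$ for which this vector is proportional to $\beta$, and it
is less than $1$. Approaching it from above and rescaling, we obtain
$\zeta^n\in\mathcal{C}$ with
\[
\zeta^n\to\beta,\qquad E\zeta^n\propto\zeta^n,\qquad\zeta^n\not\propto\beta.
\]
After passing to a subsequence, there are $a,b\in A$ with
\begin{equation}\label{eq:ab}
\zeta^n_a/\beta_a>\zeta^n_b/\beta_b\quad\forall n.
\end{equation}
Define
\begin{gather*}
\mu_i=L_{ai}/\beta_a,\qquad \mu'_i=L_{bi}/\beta_b,\\
I=\{i:\mu_i>\mu'_i\},\qquad c_i=\max(\mu_i,\mu'_i)\,(L'\beta)_i.
\end{gather*}
By \eqref{eq:meet} and \eqref{eq:Lk}, $c_k>0$. Let $x$ be any regular letter with
$T_c(x)\ne\emptyset$. We show that $I$ splits $T_c(x)$, which contradicts
Lemma~\ref{lem:k}.

The matrix $H=LF(x)L'$ is nonzero, so $\nm{H}\in\Gamma$ by \eqref{eq:ingroup} and
\eqref{eq:LFL}. By \eqref{eq:eigen}, $H\beta=m\beta$ for some $m>0$. Rows $a$ and
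$b$ of this identity read
\begin{equation}\label{eq:rows}
m=\max_i\mu_if_i(x)(L'\beta)_i=\max_i\mu'_if_i(x)(L'\beta)_i.
\end{equation}
Hence $m=\max_ic_if_i(x)$. A state attaining the second maximum in
\eqref{eq:rows} lies in $T_c(x)$. It is not in $I$, since otherwise the first
maximum would exceed $m$.

To find a state in $T_c(x)\cap I$, let $g$ be the inverse of $\nm{H}$ in $\Gamma$
and put $\xi^n=g\zeta^n/\chi(g)$. Then $\xi^n\to\beta$ and
$H\xi^n\propto E\zeta^n\propto\zeta^n$. So \eqref{eq:ab} gives
\[
\max_i\mu_if_i(x)(L'\xi^n)_i>\max_i\mu'_if_i(x)(L'\xi^n)_i.
\]
Some state $i$ attains the left maximum for infinitely many $n$. The strict
inequality forces $\mu_i>\mu'_i$, that is, $i\in I$. In the limit $i$ attains the
first maximum in \eqref{eq:rows}, so $i\in T_c(x)$. This is the required
contradiction.

Apply the result to the nonzero columns of $E$. Since $EE\propto E$, we obtain
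\begin{equation}\label{eq:rankone}
E_{ij}=\beta_i\alpha_j
\end{equation}
for a row vector $\alpha$ with support $A'$.

\subsubsection{Gates and strong barriers}\label{part:gates}
From now on, $c$ denotes the vector
\[
c_i=(\alpha W(\bu))_i\,(\PP\,W(\bu')\beta)_i.
\]
By \eqref{eq:rankone}, $L_{ai}L'_{ij}=\beta_ac_i\alpha_j$ for all $a,i,j\in S$.
In particular, $c_k>0$ by \eqref{eq:Lk}.

\begin{lemma}\label{lem:gate}
Let $\X_0$ be a finite set of regular letters $x$ with $T_c(x)\ne\emptyset$.
There are $\epsilon>0$ and boxes $U\subset\X^d$, $U'\subset\X^{d'}$ with the
following property. For $x\in\X_0$, every word in the \emph{gate}
$U\times N_\epsilon(x)\times U'$ has a matrix with support $A\times A'$, and every
optimal path $y$ over such a word has $y_{d+1}\in T_c(x)$.
\end{lemma}
\begin{IEEEproof}
Choose $\epsilon$ so that $e^{6\epsilon}c_if_i(x)<\max_jc_jf_j(x)$ for all
$x\in\X_0$ and $i\notin T_c(x)$. By attainability, there are boxes $U,U'$ with
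$W(\bw)\approx_\epsilon L$ on $U$ and $W(\bw')\approx_\epsilon W(\bu')E$ on $U'$.
Over a word $\bw x'\bw'$ of the gate, the largest weight of a path from $a$ to $j$
with $y_{d+1}=i$ is
\[
W(\bw)_{ai}\,f_i(x')\,(\PP\,W(\bw'))_{ij}.
\]
Up to a positive constant that depends only on the word, this is within a factor
$e^{\pm3\epsilon}$ of $\beta_a\,c_if_i(x)\,\alpha_j$. Both assertions follow.
\end{IEEEproof}

Under (T), Lemma~\ref{lem:k} gives a regular $x$ with $T_c(x)=\{l\}$ for some
$l$. Its gate is a box $B$ of strong uniform $l$-barriers of order $d'$, with
nonzero matrices. In this case only the last paragraph of Part 9 is still needed.

Under (GM), choose for every $I\subset S$ a regular letter $x^I$ such that
$T_c(x^I)$ is nonempty and not split by $I$. Apply Lemma~\ref{lem:gate} to these
letters, and put $N=K(d+1+d')$.

\subsubsection{Equalizing the origins of paths}
In the next lemma, ``admissible'' means either ``tight'' throughout or ``made of
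pointers'' throughout.

\begin{lemma}\label{lem:merge}
Let the entry vector have support $A'$. There is a set of words in $\X^N$ of
positive measure, with matrices of support $A\times A'$, over each of which the
set
\[
O(j)=\{y_1: y\text{ is admissible},\ y_{N+1}=j\}
\]
is the same for all $j\in A'$.
\end{lemma}
\begin{IEEEproof}
We concatenate $K$ gate words, using the $h$th to deal with the initial state
$h$. Suppose that the first $h-1$ have been chosen. Append any word of $U$, and
let $x_{1:t-1}$ be the result. Let $I$ be the set of final states of admissible
paths over $x_{1:t-1}$ that start in $h$. Append any $x_t\in N_\epsilon(x^I)$ and
then any word of $U'$.

The set $I$ is a measurable function of $x_{1:t-1}$. By Fubini's theorem, the
words obtainable in this way have measure at least
\[
\Bigl(\lambda^d(U)\,\lambda^{d'}(U')\min_I\lambda(N_\epsilon(x^I))\Bigr)^K>0.
\]
By \eqref{eq:meet}, their matrices have support $A\times A'$ and $\gamma_{N+1}$
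has support $A'$. So an admissible path ends in each $j\in A'$.

Fix such a word and a state $h$, with $t$ and $I$ as above. Admissible paths are
optimal, so Lemma~\ref{lem:gate} shows that each of them has $y_t\in T_c(x^I)$.
There are two cases. If $T_c(x^I)\cap I=\emptyset$, no admissible path over the
whole word starts in $h$, and $h$ lies in no $O(j)$. If $T_c(x^I)\subset I$, the
segment $y_{1:t}$ of any admissible path can be replaced by an admissible segment
from $h$ to $y_t$. Admissibility is checked step by step, so the new path is
admissible, and $h\in O(j)$ for every $j\in A'$.
\end{IEEEproof}

\subsubsection{Erasing the entry vector}\label{part:erase}
Apply Lemma~\ref{lem:merge} to tight paths with entry vector $\alpha$. For every
word $\bw_1$ so obtained, the set $O$ of maximizers of
$i\mapsto\alpha_iW(\bw_1)_{ij}$ is the same for all $j\in A'$. Hence there are
$\tau>0$ and a set $\Omega_1$ of such words, of positive measure, on which
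\[
\alpha_iW(\bw_1)_{ij}\le e^{-\tau}(\alpha W(\bw_1))_j\quad(i\notin O,\ j\in A').
\]
Let $\alpha'_i=\alpha_ie^{\eta_i}$ with all $|\eta_i|\le\tau/3$. For
$\bw_1\in\Omega_1$ and $j\in A'$, the maximum of $\alpha'_iW(\bw_1)_{ij}$ is still
attained in $O$. Therefore
\begin{equation}\label{eq:erase}
\alpha'W(\bw_1)=\exp\bigl(\max_{i\in O}\eta_i\bigr)\,\alpha W(\bw_1).
\end{equation}

Now that $\tau$ is fixed, choose a box $\Omega_0\subset\X^{n_0}$ on which
$W(\bw_0)\approx_{\tau/3}E$. Let $\gamma\ge0$ be arbitrary. By
\eqref{eq:rankone}, $\gamma W(\bw_0)$ is zero or a positive multiple of some
$\alpha'$ as above. By \eqref{eq:erase},
\begin{equation}\label{eq:forget}
\gamma W(\bw_0\bw_1)=0\quad\text{or}\quad
\gamma W(\bw_0\bw_1)\propto\alpha W(\bw_1)
\end{equation}
for all $\bw_0\in\Omega_0$ and $\bw_1\in\Omega_1$.

For each $\bw_1\in\Omega_1$, apply Lemma~\ref{lem:merge} again, now to pointers
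and with the entry vector $\alpha W(\bw_1)$, whose support is $A'$. The sets
$O(j)$ are now singletons. We obtain a set of words $\bw_2$ of positive measure
over each of which all survivors start in one state $l=l(\bw_1,\bw_2)$.

Consider the word $\bw_0\bw_1\bw_2$ with any entry vector. By \eqref{eq:forget},
either it has no survivors, or its pointers within $\bw_2$ are those computed
from $\alpha W(\bw_1)$. So it is a uniform $l$-barrier of length $M=n_0+2N$ and
order $r=N-1$. Its matrix is nonzero by \eqref{eq:meet}.

\subsubsection{The product set $B$ and the sequence $q_{1:M}$}
Let the \emph{pattern} of a word record which paths have weight zero and, for
each pair of paths, the sign of $\omega(y)-\omega(y')$. A word is a uniform
$l$-barrier of order $r$ if and only if, for all $a,j$ with
$W(x_{1:M})_{aj}>0$, the smallest optimal path from $a$ to $j$ in the reverse
lexicographic order has $y_{M-r}=l$. For necessity, take the $a$th unit vector as
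entry vector. For sufficiency, note that if the survivor of $j$ starts in $a$,
then all optimal paths from $a$ to $j$ are tight, so the survivor is the smallest
of them.

Being a uniform $l$-barrier of order $r$ with nonzero matrix thus depends only on
the pattern. In particular, these words form a measurable set. By Part 8 and
Fubini's theorem, this set has positive measure for some $l$.

Fix two paths $y,y'$ and a time $t$. Consider the words for which
$\omega(y)=\omega(y')>0$ while $f_{y_t}(x_t)/f_{y'_t}(x_t)$ is not an atom of
$f_{y_t}/f_{y'_t}$. They form a null set, because once the other letters are
fixed, the equality prescribes the value of this ratio. We can therefore choose a
regular uniform $l$-barrier $x_{1:M}$ of order $r$, with nonzero matrix, outside
all these finitely many null sets.

Let $B=\prod_tN_{\epsilon'}(x_t)$. Zero weights are the same throughout $B$.
Equalities between positive weights persist in $B$, since all the ratios involved
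are atoms and are fixed by the types. Strict inequalities persist if $\epsilon'$
is small. So all words of $B$ have the pattern of $x_{1:M}$ and are uniform
$l$-barriers of order $r$.

Under either (T) or (GM), we now have a box $B=B_1\times\cdots\times B_M$ of the
required barriers, with nonzero matrices. Take a word of $B$, a positive entry
vector and a survivor $y$, and put $q_{1:M}=y_{1:M}$. Then $q_{M-r}=l$, all
transitions along $q$ have positive probability, and $f_{q_t}>0$ throughout
$B_t$. This gives \eqref{eq:positive} and completes the proof.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:process}}
From any state, $Y$ can reach $q_1$ in at most $K$ steps. By \eqref{eq:positive}
there is $p\in(0,1)$, independent of $\pi$ and $m$, such that, given
$(X_{1:m},Y_{1:m})$, a word of $B$ occurs within $X_{m+1:m+K+M}$ with probability
at least $p$. Hence $X_{t+1:t+s-1}$ contains a word of $B$ except on an event of
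probability at most $(1-p)^{\lfloor(s-1)/(K+M)\rfloor}$.

Suppose that it does, and let $u>t$ be the time of the corresponding node. Almost
surely all maximal likelihoods are positive, so $v(X_{1:n})$ consists of
pointers. For $n\ge t+s$, its segment over the barrier is a survivor, and thus
$v(X_{1:n})_u=l$. The pointers leading back from $l$ at time $u$ do not depend on
$n$. So $v(X_{1:n})_{1:t}$ is constant for $n\ge t+s$, and both assertions
follow.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:converse}}
\subsubsection{A family of nearly alternating chains}
Suppose that (GM) fails, so that
\[
m(x):=\max_{i\in I}c_if_i(x)=\max_{j\in J}c_jf_j(x)>0
\]
almost everywhere. Let $C_I=\sum_{i\in I}c_i$, $C_J=\sum_{j\in J}c_j$ and
$Q=\max(C_I/C_J,C_J/C_I)$. Put $\bar c_i=c_i/C_I$ on $I$ and $\bar c_j=c_j/C_J$ on
$J$. Fix $s\in(0,1)$ with $Q(1-s)/s<1/2$.

Given $\theta\in(0,\infty)^K$ equal to $1$ on $J$, set $\nu_i=\bar c_i\theta_i$,
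take $\pi\propto\nu$, and define
\[
p_{ij}=\begin{cases}
s\,\nu_j/\theta_i&\text{if $i,j$ lie in different parts},\\
s_i\,\nu_j/\theta_i&\text{if $i,j$ lie in the same part},
\end{cases}
\]
where $s_i$ makes the $i$th row sum to one. At $\theta\equiv1$ we have $s_i=1-s$.
We take $\theta$ so close to $1$ that $\theta_i<2$ and $0<Qs_i/s<1/2$ for all
$i$. Then $\PP$ is positive.

For $y\in S^n$, let $\Delta$ be the number of visits to $I$ minus the number of
visits to $J$. Let $\mathcal{D}$ be the set of $t<n$ for which $y_t$ and $y_{t+1}$
lie in the same part. The factors $\theta$ telescope, so up to a factor that does
not depend on $y$, the likelihood equals
\begin{equation}\label{eq:lik}
\theta_{y_n}\Bigl(\frac{C_J}{C_I}\Bigr)^{\Delta/2}
\prod_{t=1}^n\frac{c_{y_t}f_{y_t}(x_t)}{m(x_t)}\prod_{t\in\mathcal{D}}\frac{s_{y_t}}{s}.
\end{equation}
If $\mathcal{D}\ne\emptyset$, then $|\Delta|\le|\mathcal{D}|+1\le2|\mathcal{D}|$,
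and \eqref{eq:lik} is less than $2\cdot2^{-|\mathcal{D}|}\le1$. All other
sequences alternate between the parts. With
$\Psi(x)=\max_{i\in I}\theta_ic_if_i(x)/m(x)$, the maximum of \eqref{eq:lik} over
them is as follows:
\[
\begin{array}{c|cc}
 & y_1\in I & y_1\in J\\ \hline
n\text{ even} & 1 & \Psi(x_n)\\
n\text{ odd} & \Psi(x_n)\sqrt{C_J/C_I} & \sqrt{C_I/C_J}
\end{array}
\]

\subsubsection{Choice of $\theta$}
Suppose first that some state $h$ has $0<\lambda\{c_hf_h=m\}<1$. Name the parts
so that $h\in I$; then $|I|\ge2$. For a small $\eta>0$, put $\theta_h=1+\eta$ and
$\theta_i=1-\eta\bar c_h/(1-\bar c_h)$ on $I\setminus\{h\}$. Then $\nu$ gives mass
one to each part, so $s_i=\theta_i-s$ and
\[
\sum_i\nu_ip_{ij}=\nu_j\bigl(s+(1-s)\bigr)=\nu_j.
\]
Thus $\pi$ is stationary. We have $\Psi>1$ on $\{c_hf_h=m\}$ and $\Psi<1$ on
$\{(1+\eta)c_hf_h<m\}$, and both sets have positive measure if $\eta$ is small.
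Since $\PP$ is positive, $X_n$ almost surely visits each set for infinitely many
even $n$. At such visits to the first set every Viterbi alignment starts in $J$,
and at such visits to the second every one starts in $I$.

If there is no such $h$, each part contains a state with $c_if_i=m$ almost
everywhere. These two states have the same emission distribution, so this case
does not arise when the $P_i$ are distinct. Name the parts so that $C_I\le C_J$,
and put $\theta=1+\eta$ on $I$. Then $\Psi=1+\eta$. Every Viterbi alignment starts
in $J$ for even $n$ and in $I$ for odd $n$.

In both cases, almost surely no state begins a Viterbi alignment for all large
$n$. So there is no infinite Viterbi alignment. There is no node either: if $x_u$
were an $l$-node, one fixed best sequence ending in $l$ at time $u$ would begin a
Viterbi alignment for all large $n$. This proves (i).

\subsubsection{Strong nodes}
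Let $c$ violate (T), and put $p_{ij}=\pi_j=c_j/\sum_ic_i$. Then $\delta_u(i)$ is
proportional to $c_if_i(x_u)$, while $p^{(r)}_{ij}(u)$ is positive and does not
depend on $i$. Almost surely $\max_ic_if_i(X_u)$ is attained at least twice for
every $u$. Hence \eqref{eq:node} cannot be strict for all $i\ne l$, which proves
(ii).\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:R}}
Call a row of a nonzero matrix \emph{full} if its support contains the supports
of all the other rows. By assumption, there is a regular word $x_{1:u+r}$ with
nonzero matrix in which $x_u$ is an $l$-node of order $r$. Since $\pi$ is
positive, \eqref{eq:node} gives $\delta_u(l)p^{(r)}_{lj}(u)>0$ for every nonzero
column $j$ of $W(x_{1:u+r})$. The first state of a sequence attaining
$\delta_u(l)$ therefore indexes a full row.

Among the regular words whose matrix has a full row, choose a word $\bz$ with the
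fewest distinct nonempty row supports. Let row $a$ of $W(\bz)$ be full, with
support $A'$. Suppose that a nonzero row $b$ has a smaller support, and let $\bu$
join a state in that support to $a$. All rows of $W(\bz\bu\bz)$ are supported in
$A'$, and rows $a$ and $b$ both have support $A'$. Rows with equal supports in
$W(\bz)$ still have equal supports, and zero rows remain zero. So $W(\bz\bu\bz)$
has a full row and fewer distinct nonempty row supports, a contradiction.

Hence the support of $W(\bz)$ is a rectangle. The same holds throughout a box
around $\bz$, which gives (R).\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:criteria}}
Fix $c\in(0,\infty)^K$.

(a) Let $l$ maximize $c_l/w_l$. Wherever $l$ is the only maximizer of $w_if_i$,
it is also the only maximizer of $c_if_i$.

(b) Ties for the maximum occur only on a null subset of $\X'$.

(c) The numbers $\log(c_if_i(x)/h(x))$ are $K$ affine functions of $\phi(x)$ with
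distinct slopes. Their maximum is attained more than once for at most $K-1$
values of $\phi(x)$.

(d) Relabel the letters so that the identity is the maximizing permutation. By
uniqueness, all $f_i(x_i)$ are positive. If the maximum were tied at every $x_i$,
then for each $i$ some $j(i)\ne i$ would satisfy
$c_{j(i)}f_{j(i)}(x_i)\ge c_if_i(x_i)$. Multiply these inequalities along a cycle
of the map $i\mapsto j(i)$. The weights cancel, and we obtain a second maximizing
permutation.

(e) If $c_1f_1=c_2f_2$ almost everywhere, integration gives $c_1=c_2$, and so
$P_1=P_2$.\hfill$\blacksquare$

\section{Conclusion}\label{sec:end}
Whether a family of emission distributions guarantees a Viterbi process is decided
by (GM), and whether it guarantees strong barriers is decided by (T). For the
usual parametric families with distinct parameters, both hold, and nothing beyond
irreducibility and aperiodicity needs to be checked about the transition matrix.
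This is useful in Viterbi training, where that matrix changes from one iteration
to the next.

The results have two limits. First, (GM) characterizes existence for all
transition matrices at once; when it fails, a particular $\PP$ may still have
barriers. Second, the idempotent $E$ is found by compactness. Unlike the
construction of \cite{LK} under \eqref{eq:dom}, our proof therefore gives no
explicit bound on the barrier length $M$ or on the rate $\rho$.

\begin{thebibliography}{99}
\bibitem{LK} J.~Lember and A.~Koloydenko, ``A constructive proof of the existence
of Viterbi processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010;
arXiv:0804.2138.
\bibitem{AVT} J.~Lember and A.~Koloydenko, ``The adjusted Viterbi training for
hidden Markov models,'' \emph{Bernoulli}, vol.~14, pp.~180--206, 2008.
\bibitem{K2} J.~Lember and A.~Koloydenko, ``Infinite Viterbi alignments in the two
state hidden Markov models,'' arXiv:0711.0928.
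\bibitem{LS} J.~Lember and J.~Sova, ``Existence of infinite Viterbi path for
pairwise Markov models,'' \emph{Stochastic Process. Appl.}, vol.~130, 2020;
arXiv:1708.03799.
\bibitem{LS2} J.~Lember and J.~Sova, ``Regenerativity of Viterbi process for
pairwise Markov models,'' \emph{J. Theoret. Probab.}, vol.~34, 2021;
arXiv:2103.11821.
\bibitem{CR} A.~Caliebe and U.~R\"osler, ``Convergence of the maximum a posteriori
path estimator in hidden Markov models,'' \emph{IEEE Trans. Inf. Theory}, vol.~48,
pp.~1750--1758, 2002.
\bibitem{C} A.~Caliebe, ``Properties of the maximum a posteriori path estimator in
hidden Markov models,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, pp.~41--51, 2006.
\bibitem{GM} M.~Gondran and M.~Minoux, ``Linear algebra in dioids: a survey of
recent results,'' \emph{Ann. Discrete Math.}, vol.~19, 1984.
\bibitem{AGG} M.~Akian, S.~Gaubert, and A.~Guterman, ``Linear independence over
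tropical semirings and beyond,'' \emph{Contemp. Math.}, vol.~495, pp.~1--38, 2009.
\bibitem{Ma} J.~Mairesse, ``Products of irreducible random matrices in the
$(\max,+)$ algebra,'' \emph{Adv. Appl. Probab.}, vol.~29, 1997; arXiv:0707.3672.
\bibitem{Me1} G.~Merlet, ``Memory loss property for products of random matrices in
the max-plus algebra,'' \emph{Math. Oper. Res.}, vol.~35, 2010;
arXiv:math/0405452.
\bibitem{Me2} G.~Merlet, ``Semigroup of matrices acting on the max-plus projective
space,'' \emph{Linear Algebra Appl.}, vol.~432, 2010.
\bibitem{IJK} Z.~Izhakian, M.~Johnson, and M.~Kambites, ``Tropical matrix groups,''
\emph{Semigroup Forum}, vol.~96, 2018; arXiv:1203.2449.
\bibitem{Ka} T.~Kaijser, ``A limit theorem for partially observed Markov chains,''
\emph{Ann. Probab.}, vol.~3, pp.~677--696, 1975.
\bibitem{Nu} K.~Numakura, ``On bicompact semigroups,'' \emph{Math. J. Okayama
Univ.}, vol.~1, pp.~99--108, 1952.
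\bibitem{HM} K.~H. Hofmann and P.~S. Mostert, \emph{Elements of Compact
Semigroups}. Columbus, OH: Merrill, 1966.
\end{thebibliography}
\end{document}
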